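# Exact step size conditions for inversion-free hierarchical convex optimization without regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The operator of Yamagishi and Yamada lets the hybrid steepest descent method solve hierarchical convex optimization problems in Hilbert spaces without inverting linear operators. Its convergence theorem relies on an artificial regularizer, which makes the second stage criterion strongly convex in the auxiliary variables.**

**In this paper, we determine exactly when this regularizer can be deleted. We assume a smooth strongly convex second stage criterion, the usual qualification condition, and nonincreasing, vanishing, nonsummable step sizes $\lambda_k$. The primal iterates converge strongly to the solution for every such problem if and only if either $\lambda_k\asymp1/k$ or $\lambda_{k+\lceil1/\lambda_k\rceil}/\lambda_k\to1$. We also characterize weak convergence of the primal iterates and of the multipliers. In particular, $\lambda_k=k^{-1/2}$ always yields strong primal convergence, whereas rounding it up to a power of two can destroy even weak convergence.**

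## I. INTRODUCTION

A convex optimization problem often has many solutions. *Hierarchical convex optimization* selects one by minimizing a second criterion over the solution set. The hybrid steepest descent method [3] performs this selection when the solution set is the fixed point set of a nonexpansive operator and the second criterion is smooth and strongly convex.

For the first stage criterion $f+g\circ A$, Yamagishi and Yamada [1], [2] found a suitable operator that needs no inversion. It acts on triples $(x,y,\nu)$, where $y$ represents $Ax$ and $\nu$ is a multiplier. The second stage criterion depends on $x$ alone, so it is not strongly convex on this larger space. They therefore add a quadratic regularizer and obtain strong convergence for the regularized method.

The regularizer introduces two parameters that have nothing to do with the original problem, and it is natural to ask whether it is needed. Without it, convergence is known in finite dimension when the fixed point set is bounded [4], [6]. That argument rests on compactness and does not cover the Hilbert space setting of [1].

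In this paper, we answer the question for all nonincreasing step sizes. First, we show that the regularizer is unnecessary in two disjoint regimes: steps of exactly harmonic order, and steps that vary slowly on their own time scale $1/\lambda_k$. Second, we construct counterexamples for every other sequence. These satisfy all the assumptions that [1] places on the problem, and their second stage criterion is a squared distance. Thus the theorem of [1] can be improved in this direction precisely up to the boundary given below.

**Notation:** $\mathcal X$ and $\mathcal K$ are real Hilbert spaces, and products carry the standard inner product. $\Gamma_0(\mathcal X)$ is the set of proper lower semicontinuous convex functions, $\iota_Q$ is the indicator function of $Q$, and $(e_n)$ is the standard basis of $\ell^2$. For other standard notions see [9].

## II. HYBRID STEEPEST DESCENT METHOD AND ITS REGULARIZER

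Let $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal K)$, and let $A\colon\mathcal X\to\mathcal K$ be bounded and linear. Let $\psi\colon\mathcal X\to\mathbb R$ have a Lipschitzian and $\eta$-strongly monotone gradient. We seek the unique point
$$x_{\star\star}\in\operatorname*{argmin}_{x\in\mathcal S_1}\psi(x),\qquad \mathcal S_1:=\operatorname{argmin}(f+g\circ A)\neq\varnothing. \tag{1}$$
For $z=(x,y)$, put $F(z)=f(x)+g(y)$, $\Psi(z)=\psi(x)$ and $\mathcal Az=\rho(Ax-y)$, where $\rho>0$. We call the problem *admissible* if $\|\mathcal A\|\le1$ and the qualification condition $0\in\operatorname{sri}(\mathcal A\operatorname{dom}F)$ holds, i.e.,
$$V:=\operatorname{cone}(\mathcal A\operatorname{dom}F)\ \text{ is a closed linear subspace of }\mathcal K. \tag{2}$$
The operator of [1] is
$$\mathcal T(z,\nu)=(u,\ \nu-\mathcal Au),\qquad u=\operatorname{prox}_F(z-\mathcal A^*\mathcal Az+\mathcal A^*\nu).$$

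**Fact 1** ([1, Theorem 1], [2]). *If $\|\mathcal A\|\le1$, then $\mathcal T$ is nonexpansive. For an admissible problem, $\operatorname{Fix}(\mathcal T)=\mathcal Z_1\times\mathcal Z_1^*\ne\varnothing$. Here $\mathcal Z_1=\{(x,Ax)\mid x\in\mathcal S_1\}$, and $\mathcal Z_1^*=\{\nu\mid\mathcal A^*\nu\in\partial F(z)\}$ for any $z\in\mathcal Z_1$.*

Throughout, we fix $\tau\in(0,1]$, put $\mathcal T_\tau=(1-\tau)I+\tau\mathcal T$, and assume
$$1\ge\lambda_1\ge\lambda_2\ge\cdots>0,\qquad\lambda_k\to0,\qquad\textstyle\sum_k\lambda_k=\infty. \tag{3}$$
The method of [1] follows each application of $\mathcal T_\tau$ by a gradient step of size $\lambda_k$ on $\Psi(z)+\frac{\eta_z}2\|\mathcal Az\|^2+\frac{\eta_\nu}2\|\nu\|^2$, with $\eta_z,\eta_\nu>0$. It converges strongly for every sequence (3), because $\sum|\lambda_k-\lambda_{k+1}|<\infty$ (see [1, Theorem 2], [3], [8]). Deleting the regularizer gives
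$$(v_k,\nu_k)=\mathcal T_\tau(z_{k-1},\nu_{k-1}),\qquad z_k=(x_k,y_k)=v_k-\lambda_k\nabla\Psi(v_k). \tag{4}$$

## III. MAIN RESULT

Consider the conditions

- (C1) $\sup_k k\lambda_k<\infty$,
- (C2) $\inf_k k\lambda_k>0$,
- (C3) $\lambda_{k+\lceil1/\lambda_k\rceil}/\lambda_k\to1$.

A property of (4) holds *always* if it holds for every admissible problem, in any Hilbert spaces, and for every initial point.

**Theorem 1.** *Let $\tau\in(0,1]$ and let $(\lambda_k)$ satisfy (3).*

*(a) $x_k$ always converges strongly to $x_{\star\star}$ if and only if (C3) holds, or both (C1) and (C2) hold.*

*(b) $x_k$ always converges weakly to $x_{\star\star}$ if and only if (C1) or (C3) holds.*

*(c) $\nu_k$ always converges weakly if and only if (C1) holds.*

Theorem 1 is the conjunction of the next two theorems, both under (3). They are proved in the Appendix and in Sec. IV, respectively.

**Theorem 2.** *Consider (4) for an admissible problem, and put $z_\star=(x_{\star\star},Ax_{\star\star})$.*

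*(a) Under (C1), $(z_k,\nu_k)$ converges weakly to a point of $\{z_\star\}\times\mathcal Z_1^*$.*

*(b) Under (C1) and (C2), or under (C3), $z_k\to z_\star$ strongly.*

**Theorem 3.** *In each of the following cases there are an admissible problem with $\psi=\frac12\|\cdot-a\|^2$ and an initial point with the stated behavior.*

*(a) If (C2) fails, $\|x_k-x_{\star\star}\|\ge1/2$ infinitely often.*

*(b) If (C1) fails, $\mathcal K=\mathbb R$ and $\nu_k$ diverges.*

*(c) If (C1) and (C3) both fail, $x_k$ has no weak limit.*

**Remark 1:** The following four sequences exhibit all the possible behaviors. The regularized method converges strongly for each of them.

| $\lambda_k$ | primal iterates | multipliers |
|---|---|---|
| $1/(k\log(k+2))$ | converge weakly, not always strongly | converge weakly |
| $1/k$ | converge strongly | converge weakly |
| $k^{-1/2}$ | converge strongly | may diverge |
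| $2^{-\lfloor\log_4k\rfloor}$ | may have no weak limit | may diverge |

The last two sequences differ by less than a factor of two.

**Remark 2:** Lions' condition $(\lambda_k-\lambda_{k+1})\lambda_{k+1}^{-2}\to0$ [7] gives $1/\lambda_{k+1}-1/\lambda_k\to0$, and hence (C3). Condition (C3) forces $k\lambda_k\to\infty$ (Appendix D), so it excludes (C1).

## IV. COUNTEREXAMPLES

All three examples use $\psi=\frac12\|\cdot-a\|^2$ and $y_0=0$. Each specifies an operator $B$ with $\|B\|\le1/2$, and we set $A=B/\rho$ for any $\rho\in(0,\sqrt{1-\|B\|^2}]$. If $g=\iota_{\{0\}}$, then $y_k=0$ for all $k$, and (4) becomes
$$\begin{aligned}
w_k&=\nu_{k-1}-Bx_{k-1}, & u_k&=\operatorname{prox}_f(x_{k-1}+B^*w_k),\\
\nu_k&=\nu_{k-1}-\tau Bu_k, & x_k&=(1-\lambda_k)\big((1-\tau)x_{k-1}+\tau u_k\big)+\lambda_ka.
\end{aligned} \tag{5}$$
We write $s_k=(x_k,\nu_k)=T_ks_{k-1}$. Each $T_k$ is nonexpansive by Fact 1.

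A bounded orbit of (5) is also an orbit of (4) for $g=\gamma\|\cdot\|$ with $\gamma>\rho\sup_k\|w_k\|$, since $\operatorname{prox}_g(-\rho w_k)=0$. This $g$ has full domain, so (2) holds. If $f$ is the indicator function of a closed convex cone, then also $0\in\mathcal S_1$. Hence it suffices, in Secs. IV-A and IV-C, to find bounded orbits of (5).

### A. Steps that are too small: proof of Theorem 3(a)

The multiplier will pass from $e_n$ to $e_{n+1}$ through a large excursion of the primal variable, with almost no loss of norm.

Let $K$ be a large even integer, and put $K_n=2^nK$. Since (C2) fails, we can choose integers $m_n$ and $N_n=K_nm_n$ with
$$m_n\lambda_{m_n}\le K_n^{-2},\qquad m_{n+1}\ge m_n+N_n.$$
Put $\sigma_n=\pi/(\tau N_n)$, $\sigma_0=\sigma_1$, $d_n=(e_n-e_{n+1})/\sqrt2$ and $b_n=(e_n+e_{n+1})/\sqrt2$. On $\mathcal X=\mathcal K=\ell^2$, take
$$f=\iota_{\{x\ge0\}},\qquad a=0,\qquad Be_n=\sigma_nd_n.$$
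Then $x_{\star\star}=0$, and $\|B\|\le\sqrt2\sigma_1\le1/2$ for large $K$. Consider the arcs
$$\gamma_n(\phi)=(\sin\phi\,e_n,\ b_n+\cos\phi\,d_n),\qquad0\le\phi\le\pi,$$
which satisfy $\gamma_n(\pi)=\gamma_{n+1}(0)$. Constants in $O(\cdot)$ depend only on $\tau$.

At $(x,\nu)=\gamma_n(\phi)$, the vector $B^*\nu$ has at most three nonzero coordinates. Coordinate $n-1$ is nonpositive, coordinate $n$ equals $\sigma_n\cos\phi$, and coordinate $n+1$ lies in $[0,\sigma_{n+1}]$. Also $\|B^*Bx\|\le2\sigma_{n-1}\sigma_n$. With $\delta_n=\sigma_{n-1}\sigma_n+\sigma_{n+1}$, the proximal step in (5) therefore gives
$$u=(\sin\phi+\sigma_n\cos\phi)_+e_n+O(\delta_n),\qquad Bu=\sigma_n\sin\phi\,d_n+O(\delta_n).$$
The positive part is inactive for $\phi\le\pi-\sigma_n$. For these $\phi$, Taylor's formula yields
$$T_k\gamma_n(\phi)=\gamma_n(\phi+\pi/N_n)+O(\delta_n+\lambda_k).$$
For the remaining $\phi\le\pi-\pi/N_n$ there is an additional error $O(\sigma_n)$. Moreover, $T_k\gamma_n(0)=\gamma_n(0)+O(\sigma_n)$.

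Define a path $\tilde s_k$ that starts at $\gamma_1(0)$. In stage $n$, it waits at $\gamma_n(0)$ until time $m_n$, and then traverses $\gamma_n$ in $N_n$ equal steps. At most $1/\tau+1$ of these steps incur the additional error. The sum of $\|\tilde s_k-T_k\tilde s_{k-1}\|$ over stage $n$ is thus
$$O(m_n\sigma_n+N_n\delta_n+N_n\lambda_{m_n})=O(K_n^{-1}+\sigma_{n-1}+N_n/N_{n+1})=O(K_n^{-1}).$$
For large $K$, the total over all stages is at most $1/2$. By nonexpansivity, the orbit from $\tilde s_0$ satisfies $\|s_k-\tilde s_k\|\le1/2$ for all $k$. It is therefore bounded, and $\|x_k\|\ge1/2$ at every $k=m_n+N_n/2$. ∎

### B. Steps that are too large: proof of Theorem 3(b)

Put $c_n=2^{-n}$ and $\sigma_n=1/(c_nN_n)$. Since (C1) fails, we can choose multiples $N_n$ of 4 inductively so that $N_1\ge16$, $N_n\lambda_{N_n}\ge n4^n$, and, for $n\ge2$,
$$N_n\ge4N_{n-1},\qquad\max\{\lambda_{N_n/4},\,4/N_n\}\le\tau\sigma_{n-1}/4. \tag{6}$$
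Take $\mathcal X=\ell^2$, $\mathcal K=\mathbb R$, $g=\iota_{\{0\}}$, $x_0=a=2c$, $\nu_0=0$, and
$$f(x)=\sum_i\sigma_ix_i+\iota_{\prod_i[0,c_i]}(x),\qquad Bx=\sum_i(-1)^i\sigma_ix_i.$$
The problem is admissible, because $\mathcal S_1=\{0\}$ and $0$ is interior to $B\operatorname{dom}f$. A second subscript will denote a coordinate. We have $0\le x_{k,i}\le2c_i$, $|Bx_k|\le1/6$, and
$$u_{k,i}=P_{[0,c_i]}\big(x_{k-1,i}-\sigma_i(1-(-1)^iw_k)\big).$$

Suppose that $\nu_k\to\nu_\infty$. Then $w_k$ is bounded, and $|w_k-\nu_\infty|\le1/2$ for large $k$. Let $I$ be a parity class of indices on which $(-1)^i\nu_\infty\le0$, and take a large $n\notin I$.

First, $\sigma_n\le\lambda_{N_n}c_n/n$, so $\sigma_n(1+\sup_k|w_k|)\le\lambda_{N_n}c_n$. Induction on $k$ gives $u_{k,n}=c_n$ and $x_{k,n}\ge(1+\lambda_k)c_n$ for $1\le k\le N_n$.

Second, let $i\in I$ with $i<n$, and put $b=\sigma_{n-1}/2\le\sigma_i/2$. For $k>N_n/4$ we have $u_{k,i}\le(x_{k-1,i}-b)_+$. By (6),
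$$x_{k,i}\le x_{k-1,i}-\tau\min\{x_{k-1,i},b\}+\tau b/2.$$
Hence $x_{k,i}$ enters $[0,b]$ by time $N_n/2$ and stays there. Thus $u_{k,i}=0$ for $k>N_n/2$.

For $N_n/2<k\le N_n$, these two facts give
$$(-1)^nBu_k\ge\frac1{N_n}-\sum_{i>n}\frac1{N_i}\ge\frac2{3N_n}.$$
So $|\nu_{N_n}-\nu_{N_n/2}|\ge\tau/3$ for infinitely many $n$, a contradiction. ∎

### C. Steps that drop too quickly: proof of Theorem 3(c)

Since (C3) fails, there is $\delta\in(0,1)$ such that infinitely many $N$ satisfy
$$\lambda_{N+\lceil1/\lambda_N\rceil}\le(1-\delta)\lambda_N.$$
Call such an $N$ a *drop*. The failure of (C1) will let us charge a multiplier. The charge stays in place until a drop releases it into one fixed primal coordinate.

Let $\mathcal X=\mathbb R\times\ell^2\times\ell^2\ni x=(t,q,p)$ and $\mathcal K=\ell^2$. Take $f=\iota_Q$, where the cone $Q$ and its polar are
$$Q=\{q\ge0,\ p\ge0,\ \textstyle\sum_iq_i\le t\},\qquad Q^\circ=\{t\le0,\ p\le0,\ q_i\le-t\ (\forall i)\}.$$
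For parameters $c_i,\sigma_i,\zeta_i\in[0,1/4]$ with $c\in\ell^2$, set
$$(Bx)_i=\zeta_iq_i-\sigma_ip_i,\qquad a=(-1,0,c),\qquad s_0=(a,0).$$
Each $s_k$ depends continuously on $(a,B)$, and $q_k,p_k\ge0$.

**Step 1 (rest states).** Suppose that all parameters with $i>n$ vanish, and that $c_i,\sigma_i>0$ and $\zeta_ic_i\le\sigma_i$ for $i\le n$. The orbit then vanishes in the coordinates $i>n$. Put $\hat w_i=c_i/\sigma_i$ for $i\le n$ and $\hat w_i=0$ otherwise, and define
$$\hat s=(a,\hat w+Ba),\qquad\ell_k=\frac{\lambda_k}{\tau+(1-\tau)\lambda_k},\qquad e=(0,e_n)\in\mathcal X\times\mathcal K.$$
Note that $\hat s$ does not depend on $\zeta$, and that $\ell_k\downarrow0$.

Since $a+B^*\hat w\in Q^\circ$, applying (5) at $\ell_k\hat s$ gives $u_k=0$. Hence $\ell_k\hat s$ is a fixed point of $T_k$. Nonexpansivity and telescoping yield
$$\|s_k\|\le\|s_m\|+2\ell_m\|\hat s\|\qquad(k\ge m\ge1). \tag{7}$$
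In the same way, $\ell_k\hat s+e$ is a fixed point of $T_k$ whenever $\zeta_n\le\ell_k/(1+\ell_k\hat w_n)$. If this holds for $k=N$, it holds for all $k\le N$, and so
$$\|s_N-e\|\le\|s_m-e\|+2\ell_m\|\hat s\|\qquad(N\ge m\ge1). \tag{8}$$

If $\zeta_1,\dots,\zeta_n>0$, then $s_k\to0$. For $n=0$ this is immediate from (5). For $n\ge1$, the finite dimensional problem with $g=\iota_{\{0\}}$ is admissible, because $BQ=\mathbb R^n$. Its solution is $0$, because $\langle a,x\rangle=\langle a+B^*\hat w,x\rangle\le0$ for feasible $x$. Its only multiplier is $0$, because $B^*\nu\in Q^\circ$ forces $\nu=0$. Lemma 1 of the Appendix gives $\liminf\|s_k\|=0$, and (7) proves the claim.

**Step 2 (charging).** If $\zeta_n=0$, then $q_{k,n}=0$ and the pair $(p_{k,n},\nu_{k,n})$ decouples from the other variables. Omitting the index $n$, it starts at $(c,0)$ and obeys
$$u_k=\big(p_{k-1}-\sigma(\nu_{k-1}+\sigma p_{k-1})\big)_+,\qquad\nu_k=\nu_{k-1}+\tau\sigma u_k,$$
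$$p_k=(1-\lambda_k)\big((1-\tau)p_{k-1}+\tau u_k\big)+\lambda_kc.$$
Here $0\le p_k\le c$. The sequence $\nu_k$ is nondecreasing, and it is bounded by (7). Hence $\nu_k\uparrow\bar\nu$, $u_k\to0$ and $p_k\to0$.

We claim that $\bar\nu=1$ for suitable arbitrarily small $c,\sigma>0$. The orbit is proportional to $c$. It therefore suffices to make $\bar\nu$ exceed any given $R\ge1$ for $c=1$ and some $\sigma\le1/(4(R+1))$.

Choose $N$ with $\tau N\lambda_N>8R(R+1)$, and put $\sigma=\lambda_N/(4(R+1))$. If $\bar\nu\le R$, then $u_k\ge p_{k-1}-\lambda_N/4$. Induction gives $p_k\ge3/4$ and $u_k\ge1/2$ for $k\le N$. Then $\nu_N\ge\tau\sigma N/2>R$, a contradiction.

**Step 3 (adding a block).** Fix $\varepsilon\in(0,1/8]$, small in terms of $\tau$ and $\delta$ as specified in Step 4, and put $\varepsilon_n=2^{-n}\varepsilon$. We choose parameters $c_n,\sigma_n,\zeta_n\in(0,\varepsilon_n]$ and times $K_0<K_1<\cdots$ inductively. Let $s^{(n)}$ be the orbit with the first $n$ blocks of parameters. We shall arrange that:

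1. $\|s_k^{(n)}-s_k^{(n-1)}\|\le\varepsilon_n$ for $k\le K_{n-1}$;
2. $\|s_k^{(n)}\|\le2$ for $k\ge K_{n-1}$;
3. $|t_k^{(n)}|>\varepsilon$ for some $k\in(K_{n-1},K_n)$;
4. $\|s_k^{(n)}\|\le\varepsilon_n$ for $k\ge K_n$.

For $n=0$ only the last property is required.

Choose $c_n,\sigma_n$ by Step 2, and let $s^\circ$ be the orbit with $\zeta_n=0$. It is the direct sum of $s^{(n-1)}$ and the charging orbit, so $s_k^\circ\to e$. Take $c_n,\sigma_n$ so small that $s^\circ$ is within $\varepsilon_n/2$ of $s^{(n-1)}$ up to time $K_{n-1}$. Next choose $m>K_{n-1}$ with
$$\|s_m^\circ-e\|\le\varepsilon_n/2,\qquad2\ell_m\|\hat s\|\le\varepsilon_n.$$

Finally, choose a drop $N>m$ and set $\zeta_n=\ell_N/(1+\ell_N\hat w_n)$. Then $\zeta_nc_n\le\sigma_n$. As $N\to\infty$, we have $\zeta_n\to0$ and $\tau\zeta_n/\lambda_N\to1$. We may thus require that $\zeta_n,\lambda_N\le\varepsilon_n$, that $|\tau\zeta_n/\lambda_N-1|\le\varepsilon$, and that $s^{(n)}$ is within $\varepsilon_n/2$ of $s^\circ$ up to time $m$.

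Property 1 follows. Property 2 follows from the direct sum for $k\le m$, and from (7) for $k\ge m$. By (8), $\|s_N^{(n)}-e\|\le\varepsilon$. Step 4 shows that $|t_k^{(n)}|>\varepsilon$ for some $k\ge N$. Since $s_k^{(n)}\to0$, a sufficiently large $K_n$ gives properties 3 and 4.

**Step 4 (release).** We omit the superscript $(n)$ and put $\lambda=\lambda_N$, $h=\lceil1/\lambda\rceil$. Suppose that $|t_k|\le\varepsilon$ for $N\le k\le N+2h$. The following estimates refer to this interval, with constants depending only on $\tau$.

By (5), the $t$-component of $u_k$ is $O(\varepsilon)$. Since $u_k\in Q$, so is its $q_n$-component. Hence $q_{k,n}=O(\varepsilon)$. The $p_n$-component of $u_k$ can only increase $\nu_{k,n}$, and $h\zeta_n=O(1)$. It follows that $\nu_{k,n}\ge1-O(\varepsilon)$ and $w_{k,n}\ge1-O(\varepsilon)$.

Put $d=(1,e_n,0)\in Q$ and $\xi_k=\langle x_k,d\rangle=O(\varepsilon)$. Since $x-P_Qx\in Q^\circ$ for every $x$, we have $\langle u_k,d\rangle\ge\xi_{k-1}+\zeta_nw_{k,n}$. For $N+h<k\le N+2h$, this gives
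$$\xi_k\ge(1-\lambda_k)(\xi_{k-1}+\tau\zeta_nw_{k,n})-\lambda_k\ge\xi_{k-1}+\lambda(\delta-O(\varepsilon)).$$
Summing over these $h$ indices gives $\delta=O(\varepsilon)$, which is false for small $\varepsilon$.

**Step 5 (limit).** Use all the blocks. By continuity, the orbit is $s_k=\lim_ns_k^{(n)}$, and property 1 gives $\|s_k-s_k^{(n)}\|\le\varepsilon_n$ for $k\le K_n$. The orbit is therefore bounded, with $t_{K_n}\to0$ and $\limsup|t_k|\ge\varepsilon$. So $x_k$ has no weak limit. ∎

## V. DISCUSSIONS

### A. Relation to earlier work

The closest results are the regularized theorem of [1], [2] and the finite dimensional theory of [4], which is applied to primal-dual operators in [5], [6]. Vanishing Tikhonov terms have also been studied in continuous-time primal-dual systems for linearly constrained problems, where sufficient conditions for strong convergence are known [10], [11], [12]. We know of no earlier characterization of the step sizes for (4).

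Several ingredients of our proofs have antecedents. Moving a nonvanishing norm through infinitely many coordinates is the principle behind the examples of Güler [13] and Hundal [14]. Testing an inequality against a later iterate comes from last-iterate analyses of subgradient methods [15], [16], and the weights in Appendix D are in the spirit of [16]. Examining the indices at which the energy increases is a device of Maingé [17]. Condition (C3) is a discrete form of Beurling slow variation of $1/\lambda_k$ [18].

### B. Scope

Theorem 1 concerns nonincreasing steps and the worst case over all Hilbert spaces. All three counterexamples have an infinite dimensional primal space, so they are consistent with [4]. We make no claim about convergence rates or about strong convergence of the multipliers.

## APPENDIX: PROOF OF THEOREM 2

### A. Basic estimates

Since $\mathcal Az_\star=0$, we may translate so that $z_\star=0$, and normalize $F(0)=\Psi(0)=0$. Fix $\nu_\star\in\mathcal Z_1^*$. Put $M=I-\mathcal A^*\mathcal A\succeq0$, $\|z\|_M^2=\langle z,Mz\rangle$ and $d=\nabla\Psi(0)$. Optimality gives $\langle d,z\rangle\ge0$ on $\mathcal Z_1$.

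Because $\|y\|\le\|A\|\|x\|+\|\mathcal Az\|/\rho$, there is $\mu>0$ with $\frac\eta2\|x\|^2+\|\mathcal Az\|^2\ge\mu\|z\|^2$. Hence
$$\Psi(z)\ge\Psi(v)+\langle\nabla\Psi(v),z-v\rangle+\mu\|z-v\|^2-\|\mathcal A(z-v)\|^2. \tag{9}$$

In this appendix, write $s_k=(z_k,\nu_k)$, $(u_k,\omega_k)=\mathcal Ts_{k-1}$ and $r_k=\|\mathcal Ts_{k-1}-s_{k-1}\|$. Then $\|\mathcal Au_k\|\le r_k$, $\|u_k-v_k\|\le r_k$ and $\|\mathcal Av_k\|\le2r_k$. Define
$$L(z,\nu)=\tau\big(F(z)-\langle\nu,\mathcal Az\rangle\big),\qquad L_k=L(u_k,\omega_k),\qquad\Psi_k=\Psi(u_k),$$
$$\Delta_k=\tfrac12\|\nu_k-\nu_\star\|^2,\qquad E_k=\tfrac12\|z_k\|_M^2+\tfrac14\|\mathcal Az_k\|^2+\Delta_k.$$
Note that $L(z,\nu_\star)\ge0=L(0,\nu)$. Constants $C$ may depend on the problem, the orbit and $\nu_\star$, but not on indices or on the weights chosen below.

The proximal step means that $M(z_{k-1}-u_k)+\mathcal A^*\omega_k\in\partial F(u_k)$. Expanding squares and using $\tau(2-\tau)\ge\tau$, we obtain, for all $z$ and $\nu$,
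$$\begin{aligned}L_k-L(z,\omega_k)&\le\tau\langle M(z_{k-1}-u_k),u_k-z\rangle\\&\le\tfrac12\|z_{k-1}-z\|_M^2-\tfrac12\|v_k-z\|_M^2-\tfrac\tau2\|u_k-z_{k-1}\|_M^2,\end{aligned} \tag{10}$$
$$\begin{aligned}L(u_k,\nu)-L_k&=\tau\langle\omega_k-\nu,\mathcal Au_k\rangle\\&\le\tfrac12\|\nu_{k-1}-\nu\|^2-\tfrac12\|\nu_k-\nu\|^2-\tfrac\tau2\|\mathcal Au_k\|^2.\end{aligned} \tag{11}$$
In particular,
$$L_k\ge\Delta_k-\Delta_{k-1}. \tag{12}$$

**Lemma 1.** *Under (3), the sequence $s_k$ is bounded, $r_k\to0$, $\mathcal Az_k\to0$, and every weak cluster point of $s_k$ lies in $\operatorname{Fix}(\mathcal T)$. Moreover, $\sum_{j\le k}r_j^2\le C(1+\sum_{j\le k}\lambda_j)$, and there is a sequence $\epsilon_k\downarrow0$ with*
$$E_k\le E_{k-1}-\lambda_k\big(\tfrac\mu2\|z_k\|^2-\epsilon_k\big),\qquad\Psi_k\ge\mu\|u_k\|^2-\epsilon_k. \tag{13}$$
*In particular, $\liminf\|z_k\|=0$.*

*Proof.* Add (10) at $z=0$, (11) at $\nu=\nu_\star$, and one quarter of
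$$\|\mathcal Av_k\|^2\le(1-\tau)\|\mathcal Az_{k-1}\|^2+\tau\|\mathcal Au_k\|^2.$$
Since $r_k^2\le\|u_k-z_{k-1}\|_M^2+3\|\mathcal Au_k\|^2+2\|\mathcal Az_{k-1}\|^2$, the result is
$$\tfrac12\|v_k\|_M^2+\tfrac14\|\mathcal Av_k\|^2+\Delta_k\le E_{k-1}-\tfrac\tau{12}r_k^2.$$
With $g_k=\nabla\Psi(v_k)$, replacing $v_k$ by $z_k$ increases the left side by at most
$$-\lambda_k\langle g_k,v_k\rangle+\lambda_k\|g_k\|r_k+\tfrac12\lambda_k^2\|g_k\|^2.$$
Here $\|g_k\|\le C(1+\|v_k\|)$. Convexity and (9) give
$$\langle g_k,v_k\rangle\ge\Psi(v_k)\ge\langle d,v_k\rangle+\mu\|v_k\|^2-4r_k^2.$$
By Young's inequality, for all large $k$,
$$E_k\le E_{k-1}-\tfrac\tau{24}r_k^2-\lambda_k\big(\langle d,v_k\rangle+\tfrac\mu2\|v_k\|^2\big)+C\lambda_k^2. \tag{14}$$
This proves the bound on $\sum r_j^2$.

For boundedness, it suffices to bound $E_k$ on the set $J$ of indices with $E_k>E_{k-1}$, and we may assume that $J$ is infinite. Along $J$, (14) shows that $v_k$ is bounded and $r_k\to0$. For $z\in\operatorname{dom}F$, the first lines of (10) and (11) give
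$$\langle\omega_k,\mathcal Az\rangle\le F(z)+r_k\big(\|\omega_k-\nu_\star\|+\|u_k-z\|\big).$$
The vectors
$$\xi_k=\frac{\omega_k-\nu_0}{1+r_k\|\omega_k-\nu_0\|}\qquad(k\in J)$$
lie in $V$. By the preceding inequality and (2), $\sup_{k\in J}\langle\xi_k,y\rangle<\infty$ for every $y\in V$. The uniform boundedness principle shows that they are bounded. Since $r_k\to0$ along $J$, so are $\omega_k$ and $E_k$ on $J$.

For large $k$, the map $I-\lambda_k\nabla\Psi$ is nonexpansive by the Baillon–Haddad theorem [9]. Therefore
$$\|s_{k+1}-s_k\|\le\|s_k-s_{k-1}\|+C(\lambda_k-\lambda_{k+1}).$$
So $\|s_k-s_{k-1}\|=\tau r_k+O(\lambda_k)$ converges. Its limit is zero because $\sum_{j\le k}r_j^2=o(k)$. Hence $u_k-z_k$, $v_k-z_k$ and $\mathcal Az_k$ tend to zero.

The demiclosedness principle [9] places all weak cluster points in $\operatorname{Fix}(\mathcal T)$. Thus $\liminf\langle d,z_k\rangle\ge0$, and (13) follows from (14) and (9). The last assertion follows from (13) and $\sum\lambda_k=\infty$. ∎

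### B. Comparison with a later iterate

Fix a starting time $m$ and positive weights $(\alpha_j)_{j>m}$ such that
$$\alpha_{j+1}\le(1+2\mu\lambda_j)\alpha_j. \tag{15}$$
With all sums taken over $m<j\le k$, put
$$W_k=\sum\alpha_j,\qquad Z_k=\sum\alpha_j\lambda_j,\qquad G_k=\sum\alpha_j\lambda_j(r_j+\lambda_j),$$
$$S_k=\sum\alpha_j(L_j+\lambda_j\Psi_j),\qquad D_k=\tfrac12\sum\alpha_j\|\nu_k-\omega_j\|^2.$$

**Lemma 2.** *For $k>m$,*
$$S_k\le\tfrac{\alpha_{m+1}}2\|z_m\|^2-\tfrac{\alpha_k}2\|z_k\|_M^2+CG_k, \tag{16}$$
$$S_k\le W_kL_k+Z_k\Psi_k+D_{k-1}-D_k+\tfrac{\alpha_{m+1}}2\|z_m-u_k\|^2+C\big(G_k+(Z_k+\alpha_k)r_k\big). \tag{17}$$

*Proof.* Let $z$ range over the bounded set $\{0,u_1,u_2,\dots\}$. Expanding the gradient step gives
$$\tfrac12\|z_j-z\|_M^2\le\tfrac12\|v_j-z\|_M^2-\lambda_j\langle\nabla\Psi(v_j),v_j-z\rangle+C\lambda_j(r_j+\lambda_j+\|\mathcal Az\|).$$
Combine this with (9) and (10), using $|\Psi(v_j)-\Psi_j|\le Cr_j$ and $\|v_j-z\|^2\ge\|z_j-z\|_M^2-C\lambda_j$. We get
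$$\begin{aligned}L_j-L(z,\omega_j)+\lambda_j(\Psi_j-\Psi(z))\le{}&\tfrac12\|z_{j-1}-z\|_M^2-\tfrac{1+2\mu\lambda_j}2\|z_j-z\|_M^2\\&+C\lambda_j(r_j+\lambda_j+\|\mathcal Az\|).\end{aligned}$$
Multiply by $\alpha_j$ and sum, telescoping by (15). The choice $z=0$ gives (16). For $z=u_k$, apply (11) with $\nu=\omega_j$ for each $j<k$. Since $\|\nu_k-\omega_k\|\le r_k$,
$$\sum_{m<j\le k}\alpha_jL(u_k,\omega_j)\le W_kL_k+D_{k-1}-D_k+\tfrac{\alpha_k}2r_k^2.$$
This gives (17). ∎

### C. Convergence under (C1)

By Lemma 1, $\sum_{j\le k}r_j^2=O(\log k)$. The Cauchy–Schwarz inequality on dyadic blocks then gives
$$\textstyle\sum_j\lambda_j(r_j+\lambda_j)<\infty. \tag{18}$$

**Weights.** Fix $\theta\in(0,\mu/2]$ with $\theta(k+1)\lambda_k\le1/2$ for all $k$. Write $n=k-m$ and $Y_k=1+Z_k$, and define recursively
$$\alpha_k=\frac{\theta Y_{k-1}}{1-\theta n\lambda_k}=\frac{\theta Y_k}{1-\theta(n-1)\lambda_k}.$$
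Then $W_k=\theta nY_k$ and $\theta Y_k\le\alpha_k\le2\theta Y_{k-1}$. Condition (15) holds because
$$\frac{\alpha_{k+1}}{\alpha_k}=\frac{1-\theta(n-1)\lambda_k}{1-\theta(n+1)\lambda_{k+1}}\le1+4\theta\lambda_k.$$
Put $\beta_k=1/Y_{k-1}-1/Y_k$, so that $\sum\beta_k\le1$. This sequence is nonincreasing, since
$$\beta_{k+1}=\frac{\theta\lambda_{k+1}}{(1-\theta n\lambda_{k+1})Y_k}\le\frac{\theta\lambda_k}{(1-\theta n\lambda_k)Y_k}=\beta_k.$$

**The main estimate.** We have
$$\frac{S_k}{Y_k}-\frac{S_{k-1}}{Y_{k-1}}=\frac{\alpha_k}{Y_{k-1}}(L_k+\lambda_k\Psi_k)-\beta_kS_k.$$
The weights satisfy $\alpha_k/Y_{k-1}-\beta_kW_k=\theta$ and $\alpha_k\lambda_k/Y_{k-1}=\beta_kY_k$. By (17), the right side is therefore at least
$$\theta L_k+\beta_k(D_k-D_{k-1})-\beta_k\big(\theta\|z_m-u_k\|^2-\Psi_k\big)-C\beta_k(G_k+Y_kr_k).$$
By (13) and $2\theta\le\mu$,
$$\theta\|z_m-u_k\|^2-\Psi_k\le2\theta\|z_m\|^2+\epsilon_m.$$
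Each of $\sum_k\beta_kG_k$, $\sum_k\beta_kY_kr_k$ and $G_k/Y_k$ is at most $2\theta\sum_{j>m}\lambda_j(r_j+\lambda_j)$.

Now sum up to time $k$. Use (12) for the terms $L_j$, and use $\sum_{m<j\le k}\beta_j(D_j-D_{j-1})\ge\beta_kD_k$, which follows from the monotonicity of $\beta$. Bound $S_k/Y_k$ above by (16). In view of (18) and $\mathcal Az_k\to0$, we obtain a sequence $\epsilon'_m\to0$ such that
$$E_k+\theta^{-1}\beta_kD_k\le E_m+3\|z_m\|^2+\epsilon'_m\qquad(\forall k>m). \tag{19}$$

**Convergence of the energy.** Given $\delta>0$, take a large $i$ with $E_i\le\liminf E_k+\delta$. Let $m$ be the first index after $i$ with $\|z_m\|\le\delta$. By (13), $E_m\le E_i+\lambda_m\epsilon_m$. Apply (19), and let $i\to\infty$ and then $\delta\to0$. This shows that $E_k$ converges. Summing (13), we deduce that, as $i\to\infty$,
$$\sum_{i<j\le i'}\lambda_j\|z_j\|^2\to0\quad\text{whenever }\sum_{i<j\le i'}\lambda_j\text{ stays bounded}. \tag{20}$$

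**Weak convergence.** The energy converges for every choice of $\nu_\star$. Subtracting two such energies shows that $\langle\nu_k,\nu_\star-\nu'_\star\rangle$ converges for all $\nu_\star,\nu'_\star\in\mathcal Z_1^*$. All weak cluster points of $\nu_k$ lie in $\mathcal Z_1^*$, so they coincide.

Suppose that $z_i\rightharpoonup\bar z$ along a subsequence. Then $\bar s=(\bar z,\nu_\star)\in\operatorname{Fix}(\mathcal T)$. Fix $h\in(0,1)$. By (20), there are $i'>i$ with $\sum_{i<j\le i'}\lambda_j\le h$ and $z_{i'}\to0$. Nonexpansivity of $\mathcal T_\tau$ and boundedness give
$$\|s_{i'}-\bar s\|^2\le\|s_i-\bar s\|^2+Ch.$$
Also,
$$\|s_k-\bar s\|^2=2E_k-2\langle z_k,\bar z\rangle+\|\bar z\|^2+o(1).$$
Passing to the limit gives $2\|\bar z\|^2\le Ch$. Hence $\bar z=0$, which proves Theorem 2(a).

**Strong convergence under (C2).** Let $k\ge2m$ and $k/2<j\le k$. Since $Y_i/Y_{i-1}\le1+2\theta\lambda_i$, (C1) gives $Y_k\le CY_j$. By (C2),
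$$\beta_k\alpha_j\ge\theta^2\lambda_kY_j/Y_k\ge\frac1{Ck},$$
with $C$ independent of $m$. Apply (19) along starting times $m$ with $z_m\to0$, and use the convergence of $E_k$. Together with (20), this yields
$$\frac1k\sum_{k/2<j\le k}\big(\|\nu_k-\omega_j\|^2+\|z_j\|^2\big)\to0.$$
There are thus indices $j(k)\in(k/2,k]$ with $\nu_k-\nu_{j(k)}\to0$ and $z_{j(k)}\to0$. Since $E_k-E_{j(k)}\to0$, we conclude that $z_k\to0$. ∎

### D. Convergence under (C3)

Given $\epsilon\in(0,1)$, the jump from $k$ to $k+\lceil1/\lambda_k\rceil$ increases $1/\lambda_k$ by at most $\epsilon/\lambda_k$ once $k$ is large. Concatenating such jumps from $m$ until they pass $n$ gives
$$(1-\epsilon)/\lambda_n\le1/\lambda_m+\epsilon(n-m)\qquad(n\ge m,\ m\text{ large}).$$
Consequently $n\lambda_n\to\infty$, and $\lambda_m/\lambda_n\to1$ whenever $0\le n-m=O(1/\lambda_n)$.

Fix an integer $H\ge1$. For large $n$, put $h=\lceil2/(\mu\lambda_n)\rceil$ and $m=n-Hh$. Below, $o(\cdot)$ refers to $n\to\infty$, uniformly for $m\le k\le n$, and $C$ does not depend on $H$. Thus $m\to\infty$ and $\lambda_k=(1+o(1))\lambda_n$. This time define
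$$Y_k=\frac1{n+h-k},\qquad\alpha_k=Y_k-Y_{k-1}=Y_kY_{k-1}.$$
For $k<n$ we have $\alpha_{k+1}/\alpha_k\le1+2/h$, so (15) holds on this interval. Moreover, $W_k=Y_k-Y_m\le1/h$ and $\alpha_{m+1}\le(Hh)^{-2}$. The quantities $Z_k-\lambda_kW_k$, $G_k$ and $(Z_k+\alpha_k)r_k$ are all $o(h^{-2})$.

Put $l_k=L_k+\lambda_k\Psi_k$. By (17),
$$\frac{S_k}{Y_k}-\frac{S_{k-1}}{Y_{k-1}}=Y_kl_k-S_k\ge Y_ml_k+D_k-D_{k-1}-\frac C{(Hh)^2}-o(h^{-2}).$$
By (12) and (13), $l_k\ge\Delta_k-\Delta_{k-1}-o(1/h)$. Sum over the $Hh$ indices, using $Y_m\le1/(Hh)$, $Y_n=1/h$ and the boundedness of $\Delta_k$. This gives
$$h^2S_n\ge-C/H-o(1).$$
On the other hand, (16) gives
$$h^2S_n\le\frac C{H^2}-\frac h{2(h+1)}\|z_n\|_M^2+o(1).$$
Hence $\limsup\|z_n\|_M^2\le C/H$. Since $H$ is arbitrary and $\mathcal Az_n\to0$, we obtain $z_n\to0$. This completes the proof of Theorem 2(b). ∎
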